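\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\1}{\mathbf 1}
\newcommand{\bb}{\mathbf b}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Short Proof of the Optimality Conditions for Private
Information in Affine Bayesian Routing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a planner who knows the random free-flow delays of a
transportation network and influences its users through private
messages. Ambrogio, Cianfanelli and Como determined exactly when such a
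planner can induce the system-optimum flow. Their theorem assumes affine
delays, one origin-destination pair, an injective link-path incidence
matrix, and an optimum that always uses every path. We give a short,
self-contained proof under the same assumptions. Necessity follows by
adding up equilibrium inequalities, and sufficiency from the first-order
condition of the optimum together with one identity for the excess travel
time. No potential function, general revelation principle or auxiliary
Wardrop flow is needed. In the same setting, the identity bounds the loss
from recommending the optimum when it cannot be induced.
\end{abstract}

\section{Introduction}

Drivers who choose their own routes do not account for the delay they
cause to others, so the equilibrium of a road network is usually more
congested than necessary \cite{wardrop,beckmann}. A planner who knows the
road conditions better than the drivers can reduce this loss by deciding
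what each of them is told. It is natural to ask when the loss can be
removed altogether.

Information design for congestion was introduced in \cite{das}.
Conditions for private messages to induce the optimum were given for two
parallel links in \cite{tavafoghi,cdc}, and for any number of parallel
links in \cite{ifac}. Algorithms for general topologies are developed in
\cite{zhu}, while \cite{koessler} uses potential functions to implement an
outcome in all the equilibria of a non-atomic game. Recent variants
involve heterogeneous beliefs \cite{hu}, heterogeneous populations
\cite{hetero} and competing platforms \cite{wang}.

Our subject is the main theorem of Ambrogio, Cianfanelli and Como
\cite[Theorem 2]{acc}. It concerns networks with affine delays, one
origin-destination pair, an injective link-path incidence matrix and a
full-support optimum. It states that the optimum can be induced if and only
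if the first two moments of the free-flow delays satisfy one inequality for
each ordered pair of paths. The only proof that we know is the original
one, which rests on three preparatory results: a potential
characterization of equilibria, giving their uniqueness
\cite[Proposition 2]{acc}; a characterization of obedient rules
\cite[Proposition 4]{acc}; and a revelation principle
\cite[Theorem 1]{acc}. It then evaluates the obedience constraints by
comparing the optimum with an auxiliary Wardrop flow, whose entries may be
negative.

We prove the full theorem directly from the definitions. The preparatory
results and the auxiliary flow are all avoided, thanks to three
observations. First, the first-order condition of the optimum already says
that each path costs half of its free-flow delay plus a common constant.
Second, an optimal equilibrium has a known path flow, so its equilibrium
inequalities add up to the required conditions. Third, when the planner
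recommends the optimum, the excess cost of any equilibrium is a nonnegative
combination of the left-hand sides of the equilibrium inequalities and of
the conditions themselves. This last fact also gives a quantitative bound
that is not in \cite{acc}.

Several ingredients are borrowed. The first-order condition goes back to
\cite{beckmann}, and its special form for affine delays is exploited in
\cite{rt}. The formula for the optimum and the halving of cost differences
both appear in \cite{acc}, the latter with a longer derivation. Summing
over messages is the usual step behind the revelation principle
\cite{myerson,bergemann}, also used in \cite{acc}. Testing an equilibrium
against the optimal flow is a standard way to bound the price of anarchy
\cite{correa}. Our contribution is the shorter argument, built around
identity \eqref{eq:identity}.

Section \ref{sec:model} recalls the model. The theorem, its proof and two
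consequences are in Section \ref{sec:results}. Section \ref{sec:examples}
works out two examples, and Section \ref{sec:conclusion} closes the paper.

\subsection{Notation}
A prime denotes transposition, and $[x]$ is the diagonal matrix with
diagonal $x$. We write $\1$ for the all-ones vector, $\mathbf I$ for the
identity matrix and $\delta^{(i)}$ for the $i$-th unit vector. Random
vectors that agree almost surely are identified.

\section{Problem formulation}\label{sec:model}

The model and the three assumptions below are those of
\cite[Theorem 2]{acc}.

\subsection{Transportation network model}

Users travel from an origin $o$ to a destination $d$ in a finite directed
multigraph with link set $\mc E$. As in \cite{acc}, their total mass is
normalized to one. Let $\Gamma\neq\emptyset$ be the set of paths from $o$
to $d$, and let $A$ in $\{0,1\}^{\mc E\times\Gamma}$ have $A_{e\gamma}=1$
exactly when link $e$ lies on path $\gamma$. A \emph{path flow} is a point
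$z$ of the simplex
$$
\mc Z=\{z\in\R_+^\Gamma:\ \1'z=1\}\,,
$$
and its link flow is $f=Az$. The \emph{network state} $\Theta$ is a random
vector in $\R_+^{\mc E}$ with finite second moments and otherwise arbitrary
distribution.

\begin{assumption}\label{ass:affine}
The delay on each link $e$ is $\Theta_e+f_e/\alpha_e$, for a constant
$\alpha_e>0$.
\end{assumption}

\begin{assumption}\label{ass:A}
The matrix $A$ is injective.
\end{assumption}

Set $\bb=A'\Theta$ and $Q=A'[\alpha]^{-1}A$. The vector of path costs and
the total travel time are
$$
c(z)=\bb+Qz\,,\qquad T(z)=z'c(z)\,,
$$
where the dependence on $\Theta$ is left implicit. For a random path flow
$z$, the \emph{system cost} is $C(Az)=\E[T(z)]$.

The symmetric matrix $Q$ is positive definite because $A$ is injective.
Hence, in every state, $T$ is strictly convex and has a unique minimizer
$z^*$ on $\mc Z$. The \emph{system-optimum flow} $f^*=Az^*$ therefore
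satisfies, for every random path flow $z$,
\begin{equation}\label{eq:min}
C(Az)\ge C(f^*)\,,\ \text{ with equality only if } z=z^*.
\end{equation}

\begin{assumption}\label{ass:supp}
All the entries of $z^*$ are positive in every state in $\supp(\Theta)$.
\end{assumption}

\subsection{Information structure and equilibrium}

A \emph{signaling rule} consists of a finite message set $\mc M$ and a
probability vector $\pi$ on $\mc M$ that is a measurable function of
$\Theta$. Given the state, $\pi_m$ is both the fraction of users who get
message $m$ and the probability that any given user gets it. Users know
the rule and the law of $\Theta$, and see only their own message.

Their \emph{response} is a matrix $y$ in $\R_+^{\Gamma\times\mc M}$ whose
columns sum to one: a share $y_{im}$ of the recipients of message $m$ takes
path $i$. The resulting path flow is $z=y\pi$.

\begin{definition}
A response $y$ is an \emph{equilibrium response} to $\pi$ if $z=y\pi$
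satisfies
\begin{equation}\label{eq:bwe}
y_{im}\,\E\big[(c_i(z)-c_j(z))\,\pi_m\big]\le0
\end{equation}
for all $i,j$ in $\Gamma$ and $m$ in $\mc M$. The flow $Az$ is then a
\emph{Bayesian Wardrop equilibrium} (BWE) of $\pi$. A rule is
\emph{obedient} if $\mc M=\Gamma$ and $y=\mathbf I$ is an equilibrium
response to it.
\end{definition}

Condition \eqref{eq:bwe} asks that the recipients of each message use only
paths of least posterior expected cost. The problem is to decide whether
some rule has a BWE of cost $C(f^*)$.

\section{Main results}\label{sec:results}

We first prove the optimality conditions, and then draw two consequences.

\subsection{Optimality conditions}

Let $M=(2Q)^{-1}$ and
$$
W=\frac{M\1}{\1'M\1}\,,\qquad V=\frac{M\1\1'M}{\1'M\1}-M\,.
$$
These are the vector and the matrix defined entry by entry in
\cite[Theorem 2]{acc}. For $i,j$ in $\Gamma$, put
\begin{equation}\label{eq:G}
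G_{ij}=\E\Big[(\bb_i-\bb_j)\Big(W_i+\sum_{\gamma\in\Gamma}
V_{i\gamma}(\bb_\gamma-\bb_i)\Big)\Big].
\end{equation}

\begin{theorem}[Ambrogio, Cianfanelli and Como]\label{thm}
Under Assumptions \ref{ass:affine}--\ref{ass:supp}, the following are
equivalent:
\begin{enumerate}
\item[(i)] some signaling rule has a BWE of cost $C(f^*)$;
\item[(ii)] $G_{ij}\le0$ for all $i,j$ in $\Gamma$;
\item[(iii)] the rule $\pi=z^*$ is obedient and $f^*$ is its only BWE.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The minimizer $z^*$ lies in the relative interior of $\mc Z$, so the
gradient of $T$ at $z^*$ has equal entries:
\begin{equation}\label{eq:foc}
\bb+2Qz^*=\lambda\1
\end{equation}
for a scalar $\lambda$ depending on the state. Thus
$z^*=\lambda M\1-M\bb$, and $\1'z^*=1$ gives
$\lambda=(1+\1'M\bb)/(\1'M\1)$, that is, $z^*=W+V\bb$. Since $V\1=0$, the
second factor in \eqref{eq:G} is $z_i^*$. Moreover, adding $\bb$ to both
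sides of \eqref{eq:foc} gives $2c(z^*)=\bb+\lambda\1$. Therefore
\begin{equation}\label{eq:key}
G_{ij}=\E[(\bb_i-\bb_j)z_i^*]=2\,\E[(c_i(z^*)-c_j(z^*))z_i^*]\,.
\end{equation}

\emph{(i)$\Rightarrow$(ii).} Let $y$ be an equilibrium response to $\pi$
with cost $C(f^*)$. Then $y\pi=z^*$ by \eqref{eq:min}. Summing
\eqref{eq:bwe} over $m$ and using \eqref{eq:key} gives $G_{ij}\le0$.

\emph{(ii)$\Rightarrow$(iii).} For $\pi=z^*$ and $y=\mathbf I$, the
left-hand side of \eqref{eq:bwe} is $G_{ij}/2$ if $m=i$ and zero otherwise.
So $z^*$ is obedient and $f^*$ is a BWE of it. Now let $y$ be any
equilibrium response to $z^*$, and let $z=yz^*$. Then
\begin{equation}\label{eq:identity}
\begin{aligned}
&T(z)-T(z^*)\\
&\quad=(z-z^*)'\big(c(z)+Qz^*\big)\\
&\quad=(z-z^*)'\big(c(z)-\bb/2\big)\\
&\quad=\sum_{i,m}y_{im}z_m^*
\Big(c_i(z)-c_m(z)+\frac{\bb_m-\bb_i}{2}\Big).
\end{aligned}
\end{equation}
The first equality uses the symmetry of $Q$, the second uses
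\eqref{eq:foc} and $\1'(z-z^*)=0$, and the third uses
$z-z^*=\sum_{i,m}y_{im}z_m^*(\delta^{(i)}-\delta^{(m)})$. Take
expectations, and apply \eqref{eq:bwe} with $j=m$ and \eqref{eq:key}:
\begin{equation}\label{eq:gap}
C(Az)-C(f^*)\le\frac12\sum_{i,m}y_{im}G_{mi}\,.
\end{equation}
By (ii) the right-hand side is at most zero, so $z=z^*$ by \eqref{eq:min}.

\emph{(iii)$\Rightarrow$(i).} Take $\pi=z^*$.
\end{IEEEproof}

\begin{remark}
In \cite{acc}, condition (ii) is stated to be equivalent to
``$\pi^*=z^*$ and $C(f^{\pi^*})=C(f^*)$'', where $\pi^*$ is an optimal rule
and $f^{\pi^*}$ is its BWE. This property implies (i), and it follows from
(iii) because no flow costs less than $f^*$. Theorem \ref{thm} is thus the
whole of \cite[Theorem 2]{acc}. By \eqref{eq:min}, no other obedient rule
$\pi$ satisfies $C(A\pi)=C(f^*)$.
\end{remark}

The first equality in \eqref{eq:key} explains the conditions. Picture a
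single driver on the empty network, where path $i$ costs $\bb_i$, who is
told to take path $i$ with probability $z_i^*$. The optimum can be induced
in the congested network exactly when this driver is willing to follow the
advice.

\begin{remark}
The step (i)$\Rightarrow$(ii) does not use that $\pi$ is a function of
$\Theta$. It holds for any random probability vector $\pi$ on $\mc M$, with
equilibria still defined by \eqref{eq:bwe}. Hence, under Assumptions
\ref{ass:affine}--\ref{ass:supp}, randomizing the fractions of recipients
cannot yield the optimum when (ii) fails. In \cite{acc} this is deduced from
a further revelation principle for randomized policies.
\end{remark}

\subsection{Cost of recommending the optimum}

The conclusion of \cite{cdc} asks how much is lost when the optimum is out
of reach. In the present setting, the proof above contains an upper bound.

\begin{corollary}\label{cor:gap}
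Under Assumptions \ref{ass:affine}--\ref{ass:supp}, every BWE $f$ of the
rule $\pi=z^*$ satisfies
$$
C(f)-C(f^*)\le\frac12\sum_{i\in\Gamma}\max_{j\in\Gamma}G_{ij}\,.
$$
\end{corollary}
\begin{IEEEproof}
Inequality \eqref{eq:gap} was derived without using (ii), and each column
of $y$ is a probability vector.
\end{IEEEproof}

As $G_{ii}=0$, the bound vanishes exactly when (ii) holds. Example
\ref{ex:tight} shows that the factor $1/2$ cannot be lowered.

\subsection{Sufficient conditions for optimality}

The sufficient conditions of \cite[Proposition 5]{acc} also have a brief
proof.

\begin{corollary}
In addition to Assumptions \ref{ass:affine}--\ref{ass:supp}, suppose that
$\E[\bb_i]$ is the same for all paths $i$, that the entries of $\Theta$ are
uncorrelated, and that $V_{i\gamma}\ge0$ whenever $i\ne\gamma$. Then the
rule $z^*$ is obedient and $f^*$ is its only BWE.
\end{corollary}
\begin{IEEEproof}
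The differences $\bb_\gamma-\bb_i$ have mean zero, so
$$
G_{ij}=-\sum_{\gamma\ne i}V_{i\gamma}
\Cov(\bb_j-\bb_i,\bb_\gamma-\bb_i)\,.
$$
The covariance equals
$$
\sum_{e\in\mc E}(A_{ej}-A_{ei})(A_{e\gamma}-A_{ei})\Var(\Theta_e)\,.
$$
The two differences in each term are both nonnegative if $A_{ei}=0$ and
both nonpositive if $A_{ei}=1$. Hence $G_{ij}\le0$, and Theorem \ref{thm}
applies.
\end{IEEEproof}

\section{Examples}\label{sec:examples}

The first example recovers a known threshold, and the second attains the
bound of Corollary \ref{cor:gap}.

\begin{ex}\label{ex:two}
Take two parallel links with $\alpha_1=\alpha_2=1$, and suppose that
$D=\Theta_1-\Theta_2$ has support in $(-2,2)$. Then
$z^*=(1/2-D/4,\,1/2+D/4)$ has positive entries, and \eqref{eq:key} gives
$$
G_{12}=\frac{2\E[D]-\E[D^2]}{4}\,,\quad
G_{21}=\frac{-2\E[D]-\E[D^2]}{4}\,.
$$
So the optimum can be induced if and only if $\E[D^2]\ge2|\E[D]|$, in
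agreement with \cite[Theorem 2]{cdc}. Otherwise, recommending it loses at
most $(2|\E[D]|-\E[D^2])/8$. In \cite[Example 2]{acc}, $D$ takes the values
$1/5\pm x$ with equal probability, where $0\le x\le4/5$, and we recover the
threshold $x\ge3/5$ found there.
\end{ex}

\begin{ex}\label{ex:tight}
In Example \ref{ex:two}, let $\Theta=(1,0)$ with probability one. Then
$z^*=(1/4,3/4)$ and $C(f^*)=7/8$, and the bound is $1/8$. Since
$c_1(z)-c_2(z)=2z_1$, the first link is strictly slower whenever it is
used. The only BWE is therefore $(0,1)$. Its cost is $1$, which exceeds the
optimum by exactly $1/8$.
\end{ex}

\section{Conclusion}\label{sec:conclusion}

We have derived the optimality conditions of \cite{acc}, under their
original assumptions, from the first-order condition of the system optimum
and two summations of the equilibrium inequalities. The argument also
bounds the loss from recommending the optimum when the conditions fail.
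Full support enters only through \eqref{eq:foc}. Without it, the
multipliers of the unused paths appear in the cost differences, and we have
not treated that case.

\end{document}
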